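\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Ass}{Assumption}
\newtheorem{Cor}{Corollary}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{Rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\title{\bf The Sharp Computation-Communication Trade-Off of\\ Gossip Methods for Distributed Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many gossip steps are needed to minimize an average of smooth and strongly convex functions to mean-square error $\eps$ when each node may evaluate $T$ stochastic gradients. For linear gossip methods, in the worst case over doubly stochastic weight matrices, the answer as $\eps\to0$ is the sum of a term proportional to $\ln(1/\eps)$ and a term proportional to $\ln^2m$. Here $m=\max\{1,\sigma^2/(\mu^2T\eps)\}$ is the number of nodes whose samples must be pooled. We find both coefficients in closed form, for every condition number and every connectivity level. The formula holds down to any fixed factor above the statistical limit on $T$. The upper bound uses a new gradient tracking method with adjustable computation and communication steps, which also improves the rate and the steady-state error proved for FlexGT by Huang and Xu. The lower bound uses a single instance in which the costs of heterogeneity and of noise add up.
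\end{abstract}

\section{Introduction}

In distributed learning, estimation and control, nodes spend two resources: they compute gradients on their own data, and they exchange messages with their neighbors. We study how one resource can be traded for the other when $n$ nodes solve
\begin{equation}\label{Prob}
\min_{x\in\R^p} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\E_{\xi_i\sim\mathcal D_i}[f_i(x;\xi_i)].
\end{equation}
The distributions $\mathcal D_i$ may differ. Below, $\kappa=L/\mu$ is the condition number of the $f_i$, $\sigma^2$ is the gradient variance, and $\rho_W<1$ measures the connectivity of the network.

Gradient tracking \cite{xu2015,pu2021,koloskova2021} removes the bias caused by heterogeneous data, and it can be combined with local updates \cite{nguyen2022,liu2023}. Huang and Xu \cite{huang2023} introduced FlexGT, which performs $d_1$ communication steps and $d_2$ computation steps per round. Their main theorem gives linear convergence, with time constant $O(\kappa/(1-\rho_W^{d_1})^2)$, to a neighborhood whose network-dependent part grows as $(1-\rho_W^{d_1})^{-3}$. Alghunaim \textit{et al.} \cite{alghunaim2026} showed that this cubic factor cannot be removed for the plain tracking recursion. Tian \textit{et al.} \cite{tian2026} computed the exact noiseless rate of that recursion on undirected graphs. Other noiseless methods have been designed with tools from robust control \cite{sundararajan2020,zhang2024}.

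Better orders of complexity are obtained with momentum and repeated gossip. Without noise, the optimal number of communications is of order $\sqrt{\kappa/(1-\rho_W)}\ln(1/\eps)$ for fixed symmetric weights \cite{scaman2017}, and of order $\sqrt\kappa(1-\rho_W)^{-1}\ln(1/\eps)$ on time-varying networks \cite{kovalev2021,li2024}. With noise, Sun and Yuan \cite{sun2026} and Rogozin \textit{et al.} \cite{rogozin2021} reach these respective orders up to logarithmic factors. Huang \textit{et al.} \cite{huang2025} added snapshots and accelerated gossip to FlexGT, and studied the Pareto frontier of the resulting upper bounds.

However, once minibatches are allowed, communication depends on $\eps$ and on the sample budget only through logarithms. Bounds that hide logarithmic factors therefore do not say how much communication it costs to save samples.

In this paper we determine that cost, including its leading constants. Our contributions are as follows. \textbf{i)} We give a tracking method with adjustable $d_1$ and $d_2$ that improves the main theorem of \cite{huang2023} (Theorem~\ref{Thm_round}). One tuning has time constant $O(\sqrt\kappa/(1-\rho_W^{d_1}))$. Another keeps the linear speedup in $n$ and divides the network-dependent error by a factor of order $d_2/(1-\rho_W^{d_1})^2$. \textbf{ii)} Our main result (Theorem~\ref{Thm_tradeoff}) is that, with $T$ stochastic gradients per node, the optimal number of communication steps of a linear gossip method is asymptotic to
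\begin{equation}\label{Eq_Psi}
\Psi=\frac{\ln(1/\eps)}{2\ln(1/r_\star)}+\frac{\ln^2m}{4\ln(1/\vartheta)\ln(1/\rho_W)},
\qquad m=\max\Big\{1,\frac{\sigma^2}{\mu^2T\eps}\Big\},
\end{equation}
where
\begin{equation}\label{Eq_rstar}
r_\star=\frac{q_\star+\sqrt{\rho_W}}{1+q_\star\sqrt{\rho_W}},\qquad q_\star=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \vartheta=1-\frac1{\sqrt\kappa}.
\end{equation}
The lower bound allows any schedule of local updates and communications, any momentum, and any gossip polynomial. To our knowledge, the published literature has no matching upper and lower bounds for this stochastic trade-off.

\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\J=\one\one^T/n$. Row $i$ of $X\in\R^{n\times p}$ belongs to node $i$, and $X_\perp=(\I-\J)X$. We set $F(X)=\sum_if_i(x_i)$. The solution of \eqref{Prob} is $x^*$, and $X^*=\one x^{*T}$.

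\section{Problem Formulation and Algorithm Design}

We work in the setting of \cite{huang2023}. The nodes communicate over a directed graph with weight matrix $W$, which need not be symmetric.

\begin{Ass}[Convexity and smoothness]\label{Ass_f}
Every $f_i$ is $\mu$-strongly convex and $L$-smooth, where $0<\mu<L$.
\end{Ass}

\begin{Ass}[Bounded variance]\label{Ass_var}
Every oracle call uses a fresh sample, independent across nodes and calls. It returns an unbiased gradient with $\E\|\nabla f_i(x;\xi_i)-\nabla f_i(x)\|^2\le\sigma^2$.
\end{Ass}

\begin{Ass}[Graph connectivity]\label{Ass_W}
We have $W\one=\one$, $\one^TW=\one^T$ and $\|W-\J\|_2^2\le\rho_W$, for a known $\rho_W\in(0,1)$.
\end{Ass}

After a translation, all nodes start at the origin. We write $G(X)$ for the matrix of stochastic gradients at $X$, averaged over a minibatch when a batch size is specified.

\begin{Def}\label{Def_class}
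A \emph{linear gossip method} maintains a linear space $\mathcal S\subseteq\R^{n\times p}$, initially $\{0\}$. A \emph{computation step} selects $X\in\mathcal S$ and adjoins $G(X)$ to $\mathcal S$, using one sample per node. A \emph{communication step} replaces $\mathcal S$ by $\mathcal S+W\mathcal S$. The output is an element of $\mathcal S$. The order of the steps and all selections may be adaptive.
\end{Def}

In other words, all nodes form the same linear combinations of their own variables. This class contains FlexGT, its accelerated version \cite{huang2025}, and decentralized SGD with momentum, local updates or repeated gossip.

Our method has a stepsize $\gamma\in(0,2/(L+\mu)]$ and a parameter $\beta\in[\lambda,1)$, where $\lambda:=\rho_W^{d_1/2}$. The $d_2=\tau B$ samples of a round are spent on $\tau$ local updates with batch size $B$. Define
\begin{equation}\label{Eq_param}
\theta=1-\gamma\mu,\quad q=\frac{\theta}{1+\sqrt{1-\theta^2}},\quad r=\frac{q+\beta}{1+q\beta},\quad b=\frac{q-\beta}{1-q\beta},\quad \alpha=\frac{2|b|}{1+|b|}.
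\end{equation}
Let $\varsigma=1$ if $b\ge0$ and $\varsigma=-1$ otherwise. If $q=\tanh x$ and $\beta=\tanh y$, then $\theta=\tanh2x$, $r=\tanh(x+y)$ and $b=\tanh(x-y)$. Hence
\begin{equation}\label{Eq_rel}
\theta=\frac{2q}{1+q^2},\qquad |b|\le r,\qquad r(1-b\theta)=\theta-b,\qquad 1-r^2=\frac{(1-b^2)(1-\theta^2)}{(1-b\theta)^2}.
\end{equation}

\begin{algorithm}[ht]
\caption{\textbf{Flexible tracking with momentum}}\label{Alg}
\begin{algorithmic}[1]
\STATE Initialize $X_0=H_0=Y_0=U_0=0$ and $M_0=-\gamma G(X_0)$. All batches have size $B$.
\FOR{round $k=0,1,\dots$}
\STATE $A_k=rU_k+b(Y_k-H_k)$.
\FOR{$t=\tau k+1,\dots,\tau k+\tau$}
\STATE Local update: $X_t=\dfrac{A_k+bM_{t-1}}{\theta(1+|b|)}$, \quad $M_t=(1+\varsigma\theta)X_t-\gamma G(X_t)$.
\ENDFOR
\STATE $Z_k=\dfrac1{1+|b|}\Big(\dfrac{M_{\tau k+\tau}-\alpha^\tau M_{\tau k}}{1-\alpha^\tau}-\varsigma A_k\Big)$, \quad $H_{k+1}=r^2H_k+(1-r^2)Z_k$.
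\STATE Communicate $d_1$ times:
\[
Y_{k+1}=W^{d_1}(Y_k+H_{k+1}-H_k),\qquad U_{k+1}=W^{d_1}\big((1-b^2)(Z_k+Y_k-H_k)-brU_k\big).
\]
\ENDFOR
\STATE The estimate after $k$ rounds is $\hat X_k=U_k/(1-b\theta)$.
\end{algorithmic}
\end{algorithm}

\begin{Rem}
The method is easiest to read when $\beta=q$ and $\tau=1$. Then $b=0$, $Z_k=\hat X_k-\gamma G(\hat X_k)$ and $\hat X_{k+1}=W^{d_1}(Z_k+Y_k-H_k)$. The difference from FlexGT is that $Y$ tracks a moving average $H$ of the local gradient steps, instead of the latest gradient. Both methods send two vectors per communication step.
\end{Rem}

\section{Main Results}

We begin with the Lyapunov function. By \eqref{Eq_rel}, the noiseless recursion has the fixed point
\begin{gather*}
X=Y=X^*,\qquad Z=H=Z^*:=X^*-\gamma\nabla F(X^*),\\
U=(1-b\theta)X^*,\qquad A=\theta X^*-bZ^*,\qquad M=Z^*+\varsigma\theta X^*.
\end{gather*}
A tilde denotes the deviation from this point. Let $\phi$ be the function with $\phi(X^*)=0$ and gradient
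\[
g(X)=\theta\tilde X-\varsigma\big(X-\gamma\nabla F(X)-Z^*\big).
\]
Since $\gamma(L+\mu)\le2$, the function $\phi$ is convex and $2\theta$-smooth for either sign $\varsigma$, and it is minimized at $X^*$. Thus $P(X):=2\theta\phi(X)-\frac12\|g(X)\|^2\ge0$. With $Q_\pm=(1+q\beta)Y\pm(1-q\beta)U$, define the positive definite form
\[
\Pi(Y,U)=\frac{q\|Q_+\|^2+q^{-1}\|Q_-\|^2}{2\beta(1-q^2)(1-\beta^2)},\qquad\text{and put}\quad \Pi_k=\Pi(\tilde Y_{k,\perp},\tilde U_{k,\perp}).
\]
The Lyapunov function is
\begin{equation}\label{Eq_V}
V_k=\frac{1-r^2}{n(1-\theta^2)}\Big(S_k+\frac{P(X_{\tau k})}{1-\alpha^\tau}\Big),\qquad
S_k=\frac{\|\J\tilde U_k\|^2}{1-b^2}+\frac{\|\tilde H_{k,\perp}\|^2}{1-r^2}+\Pi_k .
\end{equation}

\begin{Thm}\label{Thm_round}
Suppose Assumptions \ref{Ass_f}--\ref{Ass_W} hold.

(a) Let $\tau\ge4$. Then $V_k\ge\frac\theta n\|\hat X_k-X^*\|^2$, and for all $k\ge0$,
\begin{equation}\label{Eq_a}
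\E V_{k+1}\le r^2\,\E V_k+(1-r^2)\frac{8\gamma\sigma^2}{\mu(1-\alpha)B}.
\end{equation}

(b) Let $\tau=1$, $\beta=q$ and $\gamma\le\min\{1/L,\ (1-\rho_W^{d_1})^2/(32\mu)\}$. Let $\bar x_k$ be the average row of $\hat X_k$, let $\nu=(1-\lambda^2)/(2\lambda^2)$, and set $V_k'=\|\bar x_k-x^*\|^2+\frac{\gamma L}{n\theta\nu}(S_k+\nu\Pi_k)$. Then for all $k\ge0$,
\begin{equation}\label{Eq_b}
\E V'_{k+1}\le(1-\gamma\mu)\,\E V'_k+\frac{\gamma^2\sigma^2}{nd_2}+\frac{3\gamma^3L\rho_W^{d_1}\sigma^2}{d_2(1-\rho_W^{d_1})}.
\end{equation}
\end{Thm}

\begin{proof} See Section \ref{Sec_pf1}. \end{proof}

\begin{Rem}
In part (b), our $\gamma$ corresponds to $d_2\gamma$ in \cite[Theorem 1]{huang2023}. In our units, that theorem needs $\gamma L=O(\min\{1,(1-\lambda^2)^2/\lambda\})$, and its last term is of order $\gamma^3L\sigma^2(1+\lambda^2/(1-\lambda^2)^3)$. Part (b) covers this stepsize range up to an absolute constant. It lowers the time constant from $O(\kappa/(1-\lambda^2)^2)$ to $O(\kappa+(1-\lambda^2)^{-2})$, and it divides the last term by a factor of order at least $d_2/(1-\lambda^2)^2$. In part (a), the choice $\gamma=2/(L+\mu)$, $\beta=\lambda$ gives $q=q_\star$ and
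\[
\frac{1-r}{1+r}=\frac1{\sqrt\kappa}\cdot\frac{1-\lambda}{1+\lambda}.
\]
For $d_1=1$ this rate is $r_\star$.
\end{Rem}

We now let the numbers of computation and communication steps vary between rounds. Fix $\mu,L,\sigma,\rho_W$ and $R>0$. Call an instance, of any dimension, \emph{admissible} if it satisfies Assumptions \ref{Ass_f}--\ref{Ass_W}, $\|x^*\|\le R$ and $\frac1n\|\nabla F(X^*)\|^2\le L^2R^2$. Let $C^*(\eps,T,n)$ be the least $C$ for which some linear gossip method, with at most $T$ computation steps and $C$ communication steps, returns $X$ with $\frac1n\E\|X-X^*\|^2\le\eps$ on every admissible instance with $n$ nodes.

\begin{Thm}\label{Thm_tradeoff}
For every $\delta\in(0,1)$ there are $c_\delta,\eps_\delta>0$, depending only on $\delta,\mu,L,\sigma,\rho_W,R$, with the following property. If $\eps\le\eps_\delta$ and
\begin{equation}\label{Eq_cond}
nT\ge(1+\delta)\frac{\sigma^2}{\mu^2\eps},\qquad T\ge c_\delta\ln\frac1\eps,\qquad n\ge c_\delta\ln\frac1\eps,
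\end{equation}
then, with $\Psi$ as in \eqref{Eq_Psi},
\[
(1-\delta)\Psi\le C^*(\eps,T,n)\le(1+\delta)\Psi .
\]
The upper bound does not need the last condition in \eqref{Eq_cond}. It is attained with at most two vectors per communication step.
\end{Thm}

\begin{proof} See Sections \ref{Sec_upper} and \ref{Sec_lower}. \end{proof}

\begin{Cor}\label{Cor}
Let $\sigma>0$, and let $\eps\to0$ with $\min\{n,T\}/\ln(1/\eps)\to\infty$ and $\liminf nT\mu^2\eps/\sigma^2>1$. Then:
\begin{enumerate}
\item[(i)] $C^*=O(\ln(1/\eps))$ if and only if $\ln m=O(\sqrt{\ln(1/\eps)})$.
\item[(ii)] $C^*$ is asymptotic to its noiseless value if and only if $\ln m=o(\sqrt{\ln(1/\eps)})$.
\item[(iii)] If $T=\eps^{-a+o(1)}$ with $0\le a<1$, then $C^*\sim\dfrac{(1-a)^2\ln^2(1/\eps)}{4\ln(1/\vartheta)\ln(1/\rho_W)}$.
\end{enumerate}
\end{Cor}

\begin{proof}
Theorem \ref{Thm_tradeoff} applies eventually for every small $\delta$. So $C^*/\Psi\to1$, and the claims follow from \eqref{Eq_Psi}.
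\end{proof}

\begin{Rem}
The first condition in \eqref{Eq_cond} is the statistical limit. For $f_i(x)=\frac\mu2(x-x^*)^2$ with Gaussian noise, the van Trees inequality \cite{gill1995} bounds the worst-case mean-square error over $|x^*|\le R$ from below by $(nT\mu^2/\sigma^2+\pi^2/R^2)^{-1}$, for every method. The number $m$ is thus the speedup over a single node, and \eqref{Eq_Psi} gives the communication cost of each speedup between $1$ and $n/(1+\delta)$. For large $\kappa$ and $\rho_W$ near $1$,
\[
\Psi\approx\frac{\sqrt\kappa}{1-\rho_W}\Big(\ln\frac1\eps+\frac14\ln^2m\Big).
\]
\end{Rem}

\begin{Rem}
Theorem \ref{Thm_tradeoff} is asymptotic in $\eps$ and uniform in $n$ and $T$. We have not optimized $c_\delta$. The lower bound concerns Definition \ref{Def_class}, and does not cover methods with node-dependent coefficients, nonlinear processing of messages, or reuse of samples. It is a worst case under Assumption \ref{Ass_W}, attained in high dimension by a nonsymmetric $W$. Symmetric weights permit faster gossip \cite{scaman2017}.
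\end{Rem}

\section{Convergence Analysis}

\subsection{Key Lemmas}

The first two lemmas treat the two halves of a round. They are linked by $E_k:=b\tilde Z_k+\tilde A_k$.

\begin{Lem}[Bounding the local updates]\label{Lem_local}
Under Assumptions \ref{Ass_f}--\ref{Ass_W}, for all $k\ge0$,
\[
\E\big[\|\tilde Z_k\|^2-\|E_k\|^2\big]\le-\frac{\E[P(X_{\tau k+\tau})-\alpha^\tau P(X_{\tau k})]}{1-\alpha^\tau}+\frac{8n\gamma^2\sigma^2}{(1-\alpha)B}.
\]
\end{Lem}
\begin{proof} See Appendix \ref{App_local}. \end{proof}

\begin{Lem}[Bounding the communication steps]\label{Lem_comm}
Under Assumption \ref{Ass_W}, for all $k\ge0$,
\[
S_{k+1}+\Big(\frac{\beta^2}{\lambda^2}-1\Big)\Pi_{k+1}\le r^2S_k+\|\tilde Z_k\|^2-\|E_k\|^2,
\qquad \Pi_k\ge\frac\theta\beta\cdot\frac{\|\tilde U_{k,\perp}\|^2}{1-b^2}.
\]
\end{Lem}
\begin{proof} See Appendix \ref{App_comm}. \end{proof}

The next two lemmas supply the parts of the hard instance. Let $\Gamma$ be the cyclic shift on $\R^n$, $(\Gamma x)_i=x_{i+1}$. The hard weight matrix is
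\begin{equation}\label{Eq_hardW}
W=\sqrt{\rho_W}\,\Gamma+(1-\sqrt{\rho_W})\J .
\end{equation}
It is nonnegative and satisfies Assumption \ref{Ass_W}. Let $\HH=\one^\perp\subset\R^n$, and let $O_i(x,y)=(x,\Gamma^iy)$ on $\HH^2$. For $v\in\HH^2$, let $[v]$ be the matrix whose $i$th row is $O_iv$. Since $\sum_i\Gamma^i=0$ on $\HH$,
\begin{equation}\label{Eq_lift}
\J[(x,y)]=[(x,0)],\qquad W[(x,y)]=[(x,\sqrt{\rho_W}\,\Gamma y)].
\end{equation}

\begin{Lem}[The cost of heterogeneity]\label{Lem_quad}
Let $0<\mu'<L'$ and $n\ge2C+4$. Let $r'$ be the value of $r_\star$ for the condition number $L'/\mu'$. There are a quadratic $h$ on $\HH^2$ with Hessian spectrum in $[\mu',L']$, a vector $v^*\in\HH\times\{0\}$ of norm $R/2$, and subspaces $\mathcal M_0\subseteq\dots\subseteq\mathcal M_C$ such that:
\begin{enumerate}
\item[(i)] $\nabla h(v^*)\in\{0\}\times\HH$ and $\|\nabla h(v^*)\|\le L'\|v^*\|$;
\item[(ii)] $\nabla h(\mathcal M_t)\subseteq\mathcal M_t$ for $t\le C$, and $W[\mathcal M_t]\subseteq[\mathcal M_{t+1}]$ for $t<C$;
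\item[(iii)] $\dist^2(v^*,\mathcal M_t)\ge\frac12(1-\rho_W)(r')^{2t}\|v^*\|^2$ for $t\le C$.
\end{enumerate}
\end{Lem}
\begin{proof} See Appendix \ref{App_quad}. \end{proof}

\begin{Lem}[A chain hidden from noisy queries]\label{Lem_chain}
Let $0<\eta<\vartheta^2$, $\chi=\sqrt{\vartheta^2-\eta}$, and $\Delta_k=\Delta_0\chi^k>0$ for $0\le k<K$. Let $w=(w_0,\dots,w_{K-1})$, and let $z$ range over any Euclidean space. There are $c_0\in[0,L]$ and a $\mu$-strongly convex, $L$-smooth function $\Phi(w,z)$, minimized at $w^*=(\Delta_0,\dots,\Delta_{K-1})$, $z=0$, with the following property. Suppose that $w_j=0$ for all $j>k$, and that the condition
\begin{equation}\label{Eq_open}
w_k>\eta\Delta_k\quad\text{and}\quad\|z\|<2\sqrt\kappa\,K\Delta_k/\eta
\end{equation}
fails. Then there are $c\in[0,L]$ and $\iota\in[0,L\Delta_k]$, depending only on $k$, $w$ and $\|z\|$, such that
\begin{equation}\label{Eq_grad}
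\nabla_z\Phi=cz,\qquad \partial_{w_k}\Phi=cw_k-\iota,\qquad \partial_{w_j}\Phi=0\quad(j>k).
\end{equation}
If $k=0$, then $c=c_0$.
\end{Lem}
\begin{proof} See Appendix \ref{App_chain}. \end{proof}

\subsection{Proofs of Main Results}

\subsubsection{Proof of Theorem \ref{Thm_round}}\label{Sec_pf1}

(a) Since $|b|\le r$, we have $\alpha\le2r/(1+r)\le\sqrt r$, so $\alpha^\tau\le r^2$. Adding Lemmas \ref{Lem_local} and \ref{Lem_comm} and using $1-\theta^2\ge\gamma\mu$ gives \eqref{Eq_a}. Lemma \ref{Lem_comm} also gives $S_k\ge\theta\|\tilde U_k\|^2/(1-b^2)$. The last identity in \eqref{Eq_rel} turns this into the lower bound on $V_k$.

(b) The stepsize condition gives
\[
q^2=\frac{1-\sqrt{1-\theta^2}}{1+\sqrt{1-\theta^2}}\ge1-2\sqrt{2\gamma\mu}\ge\frac{1+\lambda^2}2 .
\]
So $\beta=q$ is allowed, and $\beta^2/\lambda^2-1\ge\nu$. Here $b=0$, $r=\theta$, $Z_k=\hat X_k-\gamma G(\hat X_k)$ and $E_k=\theta(\hat X_k-X^*)$. The map $X\mapsto X-\gamma\nabla F(X)$ is $\theta$-Lipschitz, so Lemma \ref{Lem_comm} and $q\le\theta<1$ yield
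\begin{equation}\label{Eq_b1}
\E[S_{k+1}+\nu\Pi_{k+1}]\le\theta\,\E S_k+n\gamma^2\sigma^2/d_2,\qquad \Pi_k\ge\|\hat X_{k,\perp}\|^2 .
\end{equation}
Let $\bar g$ be the average row of $\nabla F(\hat X_k)$, and let $x^+=\bar x_k-\gamma\bar g$. Expand each $f_i$ at row $i$ of $\hat X_k$, bounding $f_i(x^+)$ by smoothness and $f_i(x^*)$ by strong convexity. This gives
\[
0\le f(x^+)-f(x^*)\le\langle\bar g,x^+-x^*\rangle+\frac L2\Big(\gamma^2\|\bar g\|^2+\frac1n\|\hat X_{k,\perp}\|^2\Big)-\frac\mu2\|\bar x_k-x^*\|^2 .
\]
We have $2\gamma\langle\bar g,x^+-x^*\rangle=\|\bar x_k-x^*\|^2-\|x^+-x^*\|^2-\gamma^2\|\bar g\|^2$ and $\gamma L\le1$. Also $\J Y_k=\J H_k$ by induction, so $\bar x_{k+1}$ equals $x^+$ plus the averaged noise. Therefore
\[
\E\|\bar x_{k+1}-x^*\|^2\le\theta\,\E\|\bar x_k-x^*\|^2+\frac{\gamma L}n\E\Pi_k+\frac{\gamma^2\sigma^2}{nd_2}.
\]
Add $\gamma L/(n\theta\nu)$ times the first inequality of \eqref{Eq_b1}. Since $\theta\ge31/32$, we obtain \eqref{Eq_b}. \qed

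\subsubsection{Proof of the upper bound in Theorem \ref{Thm_tradeoff}}\label{Sec_upper}

In this proof and the next, constants in $O(\cdot)$ depend only on $\delta,\mu,L,\sigma,\rho_W,R$. Put
\[
\ell=\ln(1/\eps),\qquad B=\lceil T/\ell^2\rceil,\qquad \Delta=\ell\sqrt{m\eps},\qquad \gamma=\frac2{L+\mu},\qquad \|X\|_*=\Big(\frac1n\E\|X\|^2\Big)^{1/2}.
\]
Then $\sigma/\sqrt B\le\mu\Delta$, $m\le n$ and $\ln m=O(\ell)$. The method has three phases.

\emph{Phase 1: tracking.} Run Algorithm \ref{Alg} with $d_1=1$, $\beta=\sqrt{\rho_W}$, $\tau=4$ and batch size $B$, for $K_1=\lceil\ell/(2\ln(1/r_\star))\rceil$ rounds. Admissibility gives $V_0=O(1)$, so \eqref{Eq_a} gives $\E V_{K_1}=O(\eps+\sigma^2/B)=O(\Delta^2)$. Freeze the correction $\Theta=Y_{K_1}-H_{K_1}$, which satisfies $\J\Theta=0$. Since $V_k$ controls $\tilde Y_{k,\perp}$ and $\tilde H_{k,\perp}$,
\begin{equation}\label{Eq_ph1}
\|\hat X_{K_1}-X^*\|_*=O(\Delta),\qquad\|\Theta-\gamma\nabla F(X^*)\|_*=O(\Delta).
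\end{equation}

\emph{Phase 2: pooling gradients with increasing depth.} For a depth $d$, put $\eta=\rho_W^{d/2}$ and $G_d(X)=W^d(G(X)-\Theta/\gamma)$, with batch size $B$. For any vector $x$,
\begin{align*}
G_d(X)-\one\nabla f(x)^T={}&W^d\big(\nabla F(X)-\nabla F(\one x^T)\big)+(W^d-\J)\big(\nabla F(\one x^T)-\Theta/\gamma\big)\\
&+W^d\big(G(X)-\nabla F(X)\big).
\end{align*}
By independence across nodes, the squared $\|\cdot\|_*$ norm of the last term is at most $(n^{-1}+\eta^2)\sigma^2/B$. With \eqref{Eq_ph1}, we get, also for random $x$,
\begin{equation}\label{Eq_pool}
\|G_d(X)-\one\nabla f(x)^T\|_*\le L\|X-\one x^T\|_*+\eta L\|\one x^T-X^*\|_*+O\big((\eta+n^{-1/2})\Delta\big).
\end{equation}

We use the triple momentum method \cite{vanscoy2018}. It is a linear recursion with constant coefficients and one gradient per step. On a $\mu$-strongly convex, $L$-smooth function, its output after $N$ steps satisfies $\|x_N-x^*\|\le c_\kappa\vartheta^N\|x_0-x^*\|$, where $c_\kappa$ depends only on $\kappa$. Fix $N$ so large that $\omega:=2c_\kappa\vartheta^N<1$ and
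\begin{equation}\label{Eq_N}
\frac{N+1}{\ln(1/\omega)}\le\frac{1+\delta/2}{\ln(1/\vartheta)} .
\end{equation}
Starting from $X^{(0)}=\hat X_{K_1}$, run $K_2=\lceil\ln m/(2\ln(1/\omega))\rceil$ epochs. Epoch $j$ has a depth $d^{(j)}$, and we write $\eta_j=\rho_W^{d^{(j)}/2}$. It starts at $W^{d^{(j)}}X^{(j)}$ and performs $N$ triple momentum steps at every node, with gradients $G_{d^{(j)}}$. Its output is $X^{(j+1)}$.

Let $e_j=\|X^{(j)}-X^*\|_*$. Compare the epoch with the exact method on $f$, started at the average row of $X^{(j)}$. In the norm $\|\cdot\|_*$, the exact iterates stay within $O(e_j)$ of $X^*$, and the two runs start at most $\eta_je_j$ apart. By \eqref{Eq_pool}, each step multiplies the largest deviation so far by at most a constant and adds $O(\eta_je_j+(\eta_j+n^{-1/2})\Delta)$. As $N$ is fixed, there is a constant $A\ge1$ with
\[
e_{j+1}\le\tfrac12\omega e_j+A\big(\eta_je_j+(\eta_j+n^{-1/2})\Delta\big).
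\]
Choose the least $d^{(j)}$ with $\eta_j\le\omega^{j+1}/(4A)$. For $j<K_2$ we have $n^{-1/2}\le m^{-1/2}\le\omega^j$, so $e_{j+1}\le\frac34\omega e_j+2A\omega^j\Delta$. It follows that $e_j=O(\omega^j\Delta)$ and $e_{K_2}=O(\ell\sqrt\eps)$.

Since $d^{(j)}=2j\ln(1/\omega)/\ln(1/\rho_W)+O(1)$, the number of communication steps in this phase is, by \eqref{Eq_N},
\begin{equation}\label{Eq_ph2}
(N+1)\sum_{j<K_2}d^{(j)}\le\frac{(1+\delta/2)\ln^2m}{4\ln(1/\vartheta)\ln(1/\rho_W)}+O(1+\ln m).
\end{equation}

\emph{Phase 3: spending the remaining samples.} Let $T'=T/(1+\delta/2)$. Take the least $K_3$ with $\theta^{K_3}\le\ell^{-2}$, and the least $d$ with $\eta:=\rho_W^{d/2}\le\ell^{-2}m^{-1/2}$. Starting from $X^{(K_2)}$, perform for $j=0,\dots,K_3-1$ the update
\[
X\leftarrow W^d\big(X-\gamma G(X)+\Theta\big)\quad\text{with batch size}\quad B_j=\lceil T'(1-\theta)\theta^{K_3-1-j}\rceil .
\]
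Let $e'_j$ be the error $\|X-X^*\|_*$ before step $j$. The gradient step is $\theta$-Lipschitz and the noise is centered, so \eqref{Eq_ph1} gives
\[
(e'_{j+1})^2\le\big(\theta e'_j+O(\eta\Delta)\big)^2+s_j^2,\qquad s_j^2=\gamma^2\sigma^2(n^{-1}+\eta^2)/B_j .
\]
Define $u_0=0$ and $u_{j+1}=(\theta^2u_j^2+s_j^2)^{1/2}$. Induction with the triangle inequality in $\R^2$ gives $e'_j\le u_j+\theta^je'_0+O(\eta\Delta)/(1-\theta)$. At $j=K_3$ the last two terms are $O(\sqrt\eps/\ell)$. Using $1-\theta=\gamma\mu$ and \eqref{Eq_cond},
\[
u_{K_3}^2\le\frac{\gamma^2\sigma^2(n^{-1}+\eta^2)}{T'(1-\theta)^2}\le\Big(1+\frac\delta2\Big)\Big(\frac1{1+\delta}+\ell^{-4}\Big)\eps .
\]
Hence $(e'_{K_3})^2\le\eps$ for small $\eps$.

\emph{Totals.} Each node uses at most $T'+K_3+O(\ell B)=T'+O(T/\ell+\ell)$ samples. This is at most $T$ when $c_\delta$ is large and $\eps$ is small. Phase 3 uses $O(\ln\ell\,(\ln\ell+\ln m))$ communication steps. This quantity and the remainder in \eqref{Eq_ph2} are $o(\ell+\ln^2m)$ as $\ell\to\infty$, uniformly in $m$. Adding $K_1$, the total is at most $(1+\delta)\Psi$. \qed

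\subsubsection{Proof of the lower bound in Theorem \ref{Thm_tradeoff}}\label{Sec_lower}

It suffices to consider methods with at most $C=\lfloor\Psi\rfloor$ communication steps. Since $n\ge\max\{c_\delta\ell,m\}$, we have $\Psi=O(n/c_\delta+\ln^2n)$. So $n\ge2C+4$ when $c_\delta$ is large.

\emph{The instance.} Take $W$ from \eqref{Eq_hardW} and a small constant $\eta>0$, to be chosen at the end. Apply Lemma \ref{Lem_quad} with $\mu'=\mu+\eta L$ and $L'=L-\eta L$. Apply Lemma \ref{Lem_chain} with
\[
K=2+\Big\lfloor\frac{\ln m}{2\ln(1/\chi)}\Big\rfloor,\qquad\Delta_{K-1}^2=4\eps,\qquad\text{so that}\quad\Delta_k^2=O(m\eps\chi^{2k}).
\]
For $v\in\HH^2$, $w\in\R^K$ and $u\in\R^{(nT)^2}$, define
\[
f_i(v,w,u)=h(O_i^Tv)-\frac{\eta c_0}2\|v-v^*\|^2+\Phi(w,z),\qquad z=\big(\sqrt\eta\,(v-v^*),\,u\big).
\]
The first two terms have curvature in $[\mu,L-\eta L]$ in $v$. The last has curvature between $\operatorname{diag}(0,\mu,\mu)$ and $\operatorname{diag}(\eta L,L,L)$. So Assumption \ref{Ass_f} holds. By Lemma \ref{Lem_quad}(i) and \eqref{Eq_lift}, $x^*=(v^*,w^*,0)$ and $\|\nabla f_i(x^*)\|\le LR$. Also $\|w^*\|^2=O(m\eps)=O(\eps+1/T)$, so $\|x^*\|\le R$ for small $\eps$.

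The oracle adds to the $u$ block $\sigma$ times a uniformly random signed coordinate vector, so the instance is admissible. Let $\Xi_t$ be the noise matrix of computation step $t$. With probability at least $1/2$, all $nT$ draws use distinct coordinates. We work on this event, where $\Xi_t\Xi_t^T=\sigma^2\I$ and $\Xi_t\Xi_{t'}^T=0$ for $t\ne t'$.

\emph{Stages.} Consider matrices of the form
\begin{equation}\label{Eq_form}
X=\Big([v],\ \one w^T,\ \sum_t\mathsf p_t(W)\Xi_t\Big),
\end{equation}
where the degree of the polynomial $\mathsf p_t$ is at most the number of communication steps since computation step $t$. As $W$ is circulant and $O_iv^*=v^*$, all rows of such a matrix have the same $w$ and the same $\|z\|$.

The run starts in stage $0$. It passes from stage $k$ to stage $k+1$ when it selects a query that satisfies \eqref{Eq_open}, and that query is answered in the new stage. We claim that during stage $k\le K-2$, every $X\in\mathcal S$ has a representation \eqref{Eq_form} with
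\begin{equation}\label{Eq_inv}
w_j=0\quad(j>k),\qquad w_k=-\sum_{t\text{ in stage }k}\iota_t\,\mathsf p_t(1),
\end{equation}
where the numbers $\iota_t\in[0,L\Delta_k]$ do not depend on $X$.

At the start of the stage, $w_k=0$ and the sum is empty. The claim is preserved by linear combinations. It is preserved by multiplication with $W$, which changes neither $w$ nor any $\mathsf p_t(1)$. A query answered in stage $k$ violates \eqref{Eq_open}; this includes the query that opened the stage, which has $w_k=0$. So \eqref{Eq_grad} holds, with the same $c$ and $\iota=:\iota_t$ at all nodes. In the answer, the old polynomials are multiplied by $c$, the new polynomial is $\mathsf p_t=1$, and coordinate $k$ is $cw_k-\iota_t$. Its first block is $[\nabla h(v)+\eta(c-c_0)(v-v^*)]$. This proves the claim.

If the run ends before stage $K-1$, its output has $w_{K-1}=0$, and the squared error of every node is at least $4\eps$. A method with mean-square error at most $\eps$ must therefore complete stages $0,\dots,K-2$ for some outcome in our event. Fix such an outcome, and let $C_k$ be the number of communication steps in stage $k$.

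\emph{Stage $0$.} Here $c=c_0$, so the first block of each answer is $[\nabla h(v)]$. By Lemma \ref{Lem_quad}(ii), the query that ends the stage has $v\in\mathcal M_{C_0}$. By \eqref{Eq_open}, it has $\|v-v^*\|^2=O(K^2m\eps)$. Lemma \ref{Lem_quad}(iii) gives
\[
C_0\ge\frac{\ell-\ln m}{2\ln(1/r')}-O(\ln K).
\]

\emph{Stages $1\le k\le K-2$.} These exist only if $m>1$, and then $\sigma^2/T=\mu^2m\eps$. The query that ends stage $k$ has $w_k>\eta\Delta_k$. By \eqref{Eq_inv} and the Cauchy--Schwarz inequality, $\sum_{t\text{ in stage }k}\mathsf p_t(1)^2\ge\eta^2/(L^2T)$. These polynomials have degree at most $C_k$. By Lemma \ref{Lem_poly} in the Appendix, every row of the query satisfies
\[
\|z\|^2\ge\|u\|^2\ge\frac{(1-\rho_W)\eta^2}{2\kappa^2}\,\rho_W^{C_k}\,m\eps .
\]
But \eqref{Eq_open} requires $\|z\|^2=O(K^2m\eps\chi^{2k})$. Hence
\[
C_k\ge\frac{2k\ln(1/\chi)}{\ln(1/\rho_W)}-O(\ln K).
\]

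Summing over the stages,
\[
\sum_{k=0}^{K-2}C_k\ge\frac{\ell}{2\ln(1/r')}+\frac{\ln^2m}{4\ln(1/\chi)\ln(1/\rho_W)}-O(K\ln K).
\]
As $\eta\to0$, we have $r'\to r_\star$ and $\chi\to\vartheta$. Choose $\eta$ so that both coefficients are at least $1-\delta/2$ times those in \eqref{Eq_Psi}. Since $K=O(1+\ln m)$, the remainder is $o(\ell+\ln^2m)$ uniformly in $m$. The sum is thus at least $(1-\delta)\Psi$ for small $\eps$. \qed

\begin{Rem}
Several ingredients come from earlier work. The potential $P$ and inequality \eqref{Eq_zf} are the weighted off-by-one constraint of \cite{lessard2016}, which also underlies \cite{vanscoy2018}. We found the coefficients \eqref{Eq_param} by Schwarz--Pick interpolation, in the spirit of \cite{zhang2024}. Increasing gossip depths appear in \cite{berahas2019}, and geometrically growing batches in \cite{friedlander2012}. Lemma \ref{Lem_chain} modifies the function of Drori and Taylor \cite{drori2022}. We give its pieces a margin and slightly decreasing curvatures, so that each piece is visible only from a small ball. To advance along the chain, a method must then average out the noise of the gradients that revealed the previous coordinate. This cost is paid again at every scale, which produces the term $\ln^2m$.
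\end{Rem}

\section{Numerical Illustration}

We evaluate the formulas for $\kappa=100$ and $\rho_W=0.81$; no simulations are reported. Here $r_\star=189/191$ and $\vartheta=0.9$, so
\[
\Psi\approx47.5\ln(1/\eps)+11.3\ln^2m .
\]
Without noise, each factor $e$ in the squared error costs $47.5$ communication steps. The corresponding figure is about $1.5\times10^6$ for the guarantee of \cite{huang2023} with $d_1=1$. It is about $8.1\times10^3$ for optimally tuned AugDGM on undirected graphs \cite[Theorem 2]{tian2026}. At $\eps=10^{-8}$, the two terms of $\Psi$ are equal when $m$ is about $7\times10^3$.

\section{Conclusions}

We determined the computation-communication trade-off of linear gossip methods on smooth and strongly convex problems, up to a factor $1+o(1)$. Heterogeneity costs a multiple of $\ln(1/\eps)$ communication steps, a sample speedup of $m$ costs a multiple of $\ln^2m$, and the two costs add. For fixed $d_1$ and $d_2$, our tracking method improves the rate and the steady-state error proved for FlexGT. We have not determined the sharp stochastic trade-off for symmetric weights or for methods outside Definition \ref{Def_class}.

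\appendix
\section{Appendix}

We first prove two supporting lemmas and then the four key lemmas.

\subsection{Supporting Lemmas}

\begin{Lem}\label{Lem_id}
For matrices $D,Y,U$ of the same size, let $N=r(D-Y)$, $E=bD+rU$, $Y'=D-rN$ and $U'=D-bE$. Then
\[
\beta^2\Pi(Y',U')-r^2\Pi(Y,U)\le\|N\|^2-\|E\|^2 .
\]
\end{Lem}

\begin{proof}
Put $\Sigma=N+E$ and $\Lambda=N-E$, and let $Q'_\pm$ correspond to $(Y',U')$. From $rY=rD-N$, $rU=E-bD$ and \eqref{Eq_param},
\begin{align*}
Q'_+&=2D-q\Sigma-\beta\Lambda, & rQ_+&=2\beta D-q\beta\Sigma-\Lambda,\\
Q'_-&=2q\beta D-\beta\Sigma-q\Lambda, & rQ_-&=2qD-\Sigma-q\beta\Lambda .
\end{align*}
Factoring differences of squares gives
\begin{align*}
\beta^2\|Q'_+\|^2-r^2\|Q_+\|^2&=(1-\beta^2)\big\langle\Lambda,\ 4\beta D-2q\beta\Sigma-(1+\beta^2)\Lambda\big\rangle,\\
\|Q'_-\|^2-\beta^2r^2\|Q_-\|^2&=-q(1-\beta^2)\big\langle\Lambda,\ 4q\beta D-2\beta\Sigma-q(1+\beta^2)\Lambda\big\rangle .
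\end{align*}
The sum of $q$ times the first line and $q^{-1}$ times the second is $2\beta(1-q^2)(1-\beta^2)\langle\Lambda,\Sigma\rangle$, and $\langle\Lambda,\Sigma\rangle=\|N\|^2-\|E\|^2$. The left side of the second line is at least $\beta^2\|Q'_-\|^2-r^2\|Q_-\|^2$, which gives the claim.
\end{proof}

\begin{Lem}\label{Lem_poly}
Let $W$ be as in \eqref{Eq_hardW}, and let $\mathsf p$ be a real polynomial of degree at most $d\le n/2-1$. Every row of $\mathsf p(W)$ has squared norm at least $\frac12(1-\rho_W)\rho_W^d\,\mathsf p(1)^2$.
\end{Lem}

\begin{proof}
Let $a_j$ be the coefficients of $\mathsf p$, and let $s=\sum_ja_j^2\rho_W^j$. The matrix $W$ is circulant. Its eigenvalues are $1$ and $\sqrt{\rho_W}$ times the nontrivial $n$th roots of unity. By Parseval's identity, each row has squared norm $s+\big(\mathsf p(1)^2-\mathsf p(\sqrt{\rho_W})^2\big)/n$. The Cauchy--Schwarz inequality gives $\mathsf p(\sqrt{\rho_W})^2\le(d+1)s\le ns/2$ and $\mathsf p(1)^2\le s\rho_W^{-d}/(1-\rho_W)$.
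\end{proof}

\subsection{Proofs of the Key Lemmas}

\subsubsection{Proof of Lemma \ref{Lem_local}}\label{App_local}

Let $a(X)=2\theta\tilde X-g(X)$. Since $\phi$ is convex and $2\theta$-smooth,
\[
\phi(X')\ge\phi(X)+\langle g(X),X'-X\rangle+\tfrac1{4\theta}\|g(X')-g(X)\|^2 .
\]
Multiplied by $2\theta$, this reads $P(X')\ge P(X)+\langle g(X),a(X')-a(X)\rangle$. Write $g_t,a_t,P_t$ for the values at $X_t$. Take $X=X_t$, and combine $X'=X_{t-1}$ and $X'=X^*$ with weights $\alpha$ and $1-\alpha$:
\begin{equation}\label{Eq_zf}
\langle g_t,a_t-\alpha a_{t-1}\rangle\ge P_t-\alpha P_{t-1}.
\end{equation}

Let $\zeta_t=\varsigma\gamma(G(X_t)-\nabla F(X_t))$, so that $\E\|\zeta_t\|^2\le n\gamma^2\sigma^2/B$. Put
\[
\hat g_t=g_t+\zeta_t,\qquad\hat a_t=a_t-\zeta_t=\varsigma\tilde M_t,\qquad\psi_t=\frac{\hat a_t-\alpha\hat a_{t-1}}{1-\alpha}.
\]
Since $\hat a_t+\hat g_t=2\theta\tilde X_t$, the local update in round $k$ is equivalent to
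\begin{equation}\label{Eq_line}
(1-|b|)\psi_t+(1+|b|)\hat g_t=2\tilde A_k .
\end{equation}
Let a bar denote the average over the round with weights $\pi_t=(1-\alpha)\alpha^{\tau k+\tau-t}/(1-\alpha^\tau)$, where $0^0=1$. The sum defining $\bar\psi$ telescopes, and the definition of $Z_k$ gives $\bar\psi=E_k+\varsigma\tilde Z_k$. Averaging \eqref{Eq_line} then gives $\bar{\hat g}=E_k-\varsigma\tilde Z_k$. On the affine set \eqref{Eq_line}, the product $\langle\hat g,\psi\rangle$ is a concave function of $\hat g$. By Jensen's inequality,
\begin{equation}\label{Eq_jensen}
\|E_k\|^2-\|\tilde Z_k\|^2\ge\sum_t\pi_t\langle\hat g_t,\psi_t\rangle .
\end{equation}

As $\zeta_t$ is conditionally centered,
\[
(1-\alpha)\E\langle\hat g_t,\psi_t\rangle=\E\langle g_t,a_t-\alpha a_{t-1}\rangle-\E\|\zeta_t\|^2+\alpha\,\E\langle g_t,\zeta_{t-1}\rangle .
\]
To bound the last term, condition on the history before $\zeta_{t-1}$ is drawn. Then $\theta X_t$ is an affine function of $\zeta_{t-1}$. Its dependence through $M_{t-1}$ has norm $|b|/(1+|b|)\le1/2$. At the first step of a round $k\ge1$, it also depends on $\zeta_{t-1}$ through $A_k$. The coefficient of $\zeta_{t-1}$ in $Z_{k-1}$ is at most $1/(1-|b|)$ in absolute value. The coefficient of $Z_{k-1}$ in $A_k$ is
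\[
r(1-b^2)W^{d_1}+b(1-r^2)(W^{d_1}-\I),
\]
whose norm is at most $3(1-b^2)$ because $|b|\le r$. After division by $1+|b|$, this path contributes at most $3$.

Since $g$ is $2\theta$-Lipschitz, $g_t$ is a $7$-Lipschitz function of $\zeta_{t-1}$. Subtracting its value at $\zeta_{t-1}=0$ shows that $|\E\langle g_t,\zeta_{t-1}\rangle|\le7\E\|\zeta_{t-1}\|^2$. With \eqref{Eq_zf},
\[
(1-\alpha)\E\langle\hat g_t,\psi_t\rangle\ge\E[P_t-\alpha P_{t-1}]-8n\gamma^2\sigma^2/B .
\]
Insert this in \eqref{Eq_jensen} and telescope. \qed

\subsubsection{Proof of Lemma \ref{Lem_comm}}\label{App_comm}

Put $D=\tilde Z_k+\tilde Y_k-\tilde H_k$, and define $N,E,Y',U'$ from $(D,\tilde Y_k,\tilde U_k)$ as in Lemma \ref{Lem_id}. Then $E=E_k$, $N=r(\tilde Z_k-\tilde H_k)$, $\tilde Y_{k+1}=W^{d_1}Y'$ and $\tilde U_{k+1}=W^{d_1}U'$.

By induction $\J\tilde Y_k=\J\tilde H_k$, so $\J D=\J\tilde Z_k$. Using $U'=D-bE$ and $r\tilde U_k=E-bD$, and then the update of $H$, we obtain
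\begin{align*}
\frac{\|\J\tilde U_{k+1}\|^2-r^2\|\J\tilde U_k\|^2}{1-b^2}&=\|\J\tilde Z_k\|^2-\|\J E\|^2,\\
\frac{\|\tilde H_{k+1,\perp}\|^2-r^2\|\tilde H_{k,\perp}\|^2}{1-r^2}&=\|\tilde Z_{k,\perp}\|^2-\|N_\perp\|^2 .
\end{align*}
Assumption \ref{Ass_W} gives $\Pi_{k+1}\le\lambda^2\Pi(Y'_\perp,U'_\perp)$. Lemma \ref{Lem_id} therefore yields
\[
\frac{\beta^2}{\lambda^2}\Pi_{k+1}-r^2\Pi_k\le\|N_\perp\|^2-\|E_\perp\|^2 .
\]
The sum of these three relations is the first claim. For the second, the Cauchy--Schwarz inequality gives
\[
4(1-q\beta)^2\|U\|^2=\|Q_+-Q_-\|^2\le(q+q^{-1})\big(q\|Q_+\|^2+q^{-1}\|Q_-\|^2\big).
\]
Now use $q+q^{-1}=2/\theta$ and $(1-q^2)(1-\beta^2)=(1-b^2)(1-q\beta)^2$. \qed

\subsubsection{Proof of Lemma \ref{Lem_quad}}\label{App_quad}

By scaling, we may take $\|v^*\|=1$. In this proof $\beta=\sqrt{\rho_W}$, $q$ is the value of $q_\star$ for $L'/\mu'$, and $\theta=2q/(1+q^2)=(L'-\mu')/(L'+\mu')$.

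\emph{The subspaces.} Let $e_0\in\HH$ be the normalized difference of two coordinate vectors at cyclic distance $\lfloor n/2\rfloor$, and let $e_j=\Gamma^je_0$. The vectors $e_0,\dots,e_{C+1}$ have disjoint supports, so they are orthonormal. Define
\[
\mathcal A_t=\operatorname{span}(e_0,\dots,e_t),\qquad k_t=\sum_{j\le t}\beta^{-j}e_j,\qquad\mathcal M_t=\{(x,y)\in\mathcal A_t^2:\langle k_t,x-y\rangle=0\}.
\]
The spaces $\mathcal M_t$ are nested. For $y\in\mathcal A_t$ we have $\langle k_{t+1},\beta\Gamma y\rangle=\langle k_t,y\rangle$. So \eqref{Eq_lift} gives $W[\mathcal M_t]\subseteq[\mathcal M_{t+1}]$.

\emph{The solution.} Let $\hat k_t=k_t/\|k_t\|$ and $c_t=\|k_t\|/\|k_{t+1}\|\le\beta$. Then $\hat k_{t+1}=c_t\hat k_t+\sqrt{1-c_t^2}\,e_{t+1}$. Put $r_t=(q+c_t)/(1+qc_t)$, $a_0=1$, $a_{t+1}=r_ta_t$, and
\[
x=\sqrt{1-q^2}\,e_0+\sum_{t=0}^{C-1}qa_t\sqrt{1-r_t^2}\;e_{t+1}+qa_Ce_{C+1}.
\]
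Telescoping gives $\|x\|=1$ and $\dist(x,\mathcal A_t)=qa_t$. We also have $\langle x,\hat k_t\rangle=\sqrt{1-q^2}\,a_t$. This follows by induction from
\[
\sqrt{1-r_t^2}=\frac{\sqrt{(1-q^2)(1-c_t^2)}}{1+qc_t},\qquad c_t+\frac{q(1-c_t^2)}{1+qc_t}=r_t .
\]
Consequently, for every scalar $\omega$,
\[
\dist^2\big((x,\omega x),\mathcal M_t\big)=\big[(1+\omega^2)q^2+\tfrac12(1-\omega)^2(1-q^2)\big]a_t^2 .
\]
Let $v^*=(x,0)$ and $v'=(x,\omega x)$ with $\omega=(1-q^2)/(1+q^2)$. For all $t\le C$ we get
\begin{equation}\label{Eq_dist}
\dist^2(v^*,\mathcal M_t)=\tfrac12(1+q^2)a_t^2,\qquad\dist(v',\mathcal M_t)=\theta\dist(v^*,\mathcal M_t).
\end{equation}
Since $r_j\ge r'c_j/\beta$, we have $a_t\ge(r')^t/(\beta^t\|k_t\|)\ge\sqrt{1-\rho_W}\,(r')^t$. This proves (iii).

\emph{The function.} Consider the mutually orthogonal spaces $\mathcal M_{t+1}\cap\mathcal M_t^\perp$ for $t<C$, together with $\mathcal M_C^\perp$. By \eqref{Eq_dist}, the projections of $\theta v^*$ and $v'$ on each of them have equal norms. On each space choose a reflection, or the identity, that maps the first projection to the second. Let $\Omega$ be the direct sum of these maps and the zero map on $\mathcal M_0$. Then $\Omega$ is symmetric, $\|\Omega\|_2\le1$, $\Omega\mathcal M_t\subseteq\mathcal M_t$, and $v'-\theta\Omega v^*\in\mathcal M_0$. Define $h$ by
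\[
\nabla h(v)=\tfrac12(L'+\mu')\big(v-v'-\theta\Omega(v-v^*)\big).
\]
Its Hessian has spectrum in $[\mu',L']$, and $\nabla h(\mathcal M_t)\subseteq\mathcal M_t$. This completes (ii). Finally, $\nabla h(v^*)=-\frac12(L'+\mu')(0,\omega x)$, which gives (i). \qed

\subsubsection{Proof of Lemma \ref{Lem_chain}}\label{App_chain}

Put $s=\sqrt\kappa$ and $\Delta_K=0$. Let $e_j$ be the unit vector of the coordinate $w_j$. For $0\le k\le K$, let $\mu_k=1+\eta(1-k/K)$ and $y_k=\sum_{j<k}\Delta_je_j$. For a point $a$ of the $(w,z)$ space, write $a_k$ for its coordinate $w_k$, with $a_K=0$. Define
\[
\varphi_k(a)=\frac{\mu_k}2\|a-y_k\|^2-s\Delta_ka_k+\Big(s-\frac{1+\eta}{2(1-\chi^2)}\Big)\Delta_k^2,
\]
\[
\Phi(x)=\min_a\Big\{\frac L{\kappa-1}\max_{0\le j\le K}\varphi_j(a)+\frac L2\|x-a\|^2\Big\},\qquad x=(w,z).
\]
This is the Moreau envelope of an $L/(\kappa-1)$-strongly convex function. It is therefore $L$-smooth and strongly convex with modulus $((\kappa-1)/L+1/L)^{-1}=\mu$. Its gradient is $L(x-a)$, where $a$ attains the minimum.

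Since $\|y_K-y_k\|^2\le\Delta_k^2/(1-\chi^2)$, we have $\varphi_k(y_K)\le0$ for all $k$. As $\varphi_K\ge0$, the minimizer of $\Phi$ is $y_K=(w^*,0)$.

\emph{The truncated problem.} Let $x$ satisfy the hypotheses for the index $k$. Let $a$ be the minimizer when the maximum is restricted to $j\le k$. The optimality condition provides convex weights $\pi_0,\dots,\pi_k$ with
\[
a=\frac{(\kappa-1)x+\sum_{j\le k}\pi_j(\mu_jy_j+s\Delta_je_j)}{\kappa-1+\bar\mu},\qquad\bar\mu=\sum_{j\le k}\pi_j\mu_j\in[1,2].
\]
By rotational symmetry in $z$, the weights can be chosen to depend only on $k$, $w$ and $\|z\|$. Put $\omega=(\kappa-1)/(\kappa-1+\bar\mu)\in[\frac{\kappa-1}{\kappa+1},1]$. The $z$ block of $a$ is $\omega z$, and
\begin{equation}\label{Eq_prox}
a_j=0\quad(j>k),\qquad0\le a_k-\omega w_k\le\Delta_k/s .
\end{equation}
Thus $L(x-a)$ has the form \eqref{Eq_grad}, with $c=L(1-\omega)$ and $\iota=L(a_k-\omega w_k)$. For $k=0$ we have $\bar\mu=\mu_0$, so $c$ is a constant $c_0$.

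\emph{The later pieces do not matter.} It remains to show that $\varphi_j(a)\le\varphi_k(a)$ for $j>k$, since $a$ then also solves the unrestricted problem. We have
\[
\|a-y_j\|^2=\|a-y_k\|^2-2\Delta_ka_k+\sum_{i=k}^{j-1}\Delta_i^2,\qquad\sum_{i=k}^{j-1}\Delta_i^2\le\frac{\Delta_k^2-\Delta_j^2}{1-\chi^2}.
\]
Therefore
\[
\varphi_j(a)-\varphi_k(a)\le-\frac\eta{2K}\|a-y_k\|^2+(s-\mu_j)\Delta_ka_k-\Big(s-\frac{1+\eta}{1-\chi^2}\Big)(\Delta_k^2-\Delta_j^2).
\]
The choice $\chi^2=(1-1/s)^2-\eta$ gives $s(1-\chi^2)-1-\eta=(s-1)(1/s+\eta)>0$. Also $\Delta_k^2-\Delta_j^2\ge(1-\chi^2)\Delta_k^2$, and $0\le s-\mu_j\le s-1$ because $\eta<\vartheta^2\le s-1$. Hence
\begin{equation}\label{Eq_gap}
\varphi_j(a)-\varphi_k(a)\le-\frac\eta{2K}\|a-y_k\|^2+(s-1)\Delta_k\big(\max\{a_k,0\}-(1/s+\eta)\Delta_k\big).
\end{equation}
If $w_k\le\eta\Delta_k$, then $a_k\le(1/s+\eta)\Delta_k$ by \eqref{Eq_prox}, and the right side of \eqref{Eq_gap} is nonpositive. Otherwise, the failure of \eqref{Eq_open} gives $\|z\|\ge2sK\Delta_k/\eta$. Then
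\[
\|a-y_k\|\ge\frac{\kappa-1}{\kappa+1}\|z\|\ge\frac{2(s-1)K\Delta_k}\eta .
\]
Since $|a_k|\le\|a-y_k\|$, the right side of \eqref{Eq_gap} is again nonpositive. \qed

\end{document}
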